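# A tree-adjoining language that no regular advanced elementary formal system defines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Advanced elementary formal systems (AEFSs) are logic programs over strings in which a predicate may be declared to be the complement of an earlier one. Regular AEFSs thus define the closure of the context-free languages under complement and substitution into context-free languages. This class contains the usual examples of mild context-sensitivity, including the copy language and MIX.

We prove, without any complexity assumption, that it misses a tree-adjoining language over two letters. The same language remains undefinable for all variable-bounded AEFSs in which each recursion is either context-free or a non-branching, non-copying recursion on tuples. The number of negations is unrestricted, and non-recursive rules may use conjunction, repeated variables and any arity.

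The proof rests on a geometric invariant. On words consisting of a fixed number of periodic blocks, such a system defines a semilinear set of block lengths. We show that this set has only polynomially many boundary directions in the length of the periods. A negation-free system with 18 rules produces exponentially many.

**Keywords:** Formal language theory; Logic programming; Stratified negation; Tree-adjoining languages; Semilinear sets

## 1. Introduction and motivation

Elementary formal systems (EFSs) go back to Smullyan [18]. Arikawa, Shinohara and Yamamoto [1] made them a framework for language learning, in which the regular EFSs correspond to the context-free grammars. Lange, Grieser and Jantke [12] added a form of stratified negation and called the resulting programs advanced elementary formal systems (AEFSs). One of their aims was to determine how much expressive power this negation supplies.

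For regular systems the gain is considerable. The system in Fig. 1 defines the copy language $\{ww \mid w\in\{a,b\}^+\}$, whose complement is context-free.

---

1. $c(a)$. $\quad c(b)$. $\quad q_a(a)$. $\quad q_b(b)$.
2. $q_a(xyz)\leftarrow c(x),q_a(y),c(z)$. $\quad q_b(xyz)\leftarrow c(x),q_b(y),c(z)$.
3. $r(x)\leftarrow q_a(x)$. $\quad r(x)\leftarrow q_b(x)$.
4. $r(xy)\leftarrow q_a(x),q_b(y)$. $\quad r(xy)\leftarrow q_b(x),q_a(y)$.
5. $p(x)\leftarrow \text{not } r(x)$.

**Fig. 1. A regular AEFS for the copy language.**

---

By De Morgan's law, regular AEFSs also define $\{a^nb^nc^n\}$, the cross-serial language $\{a^nb^mc^nd^m\}$, and the language MIX of words with equally many $a$'s, $b$'s and $c$'s. These are the standard reasons for passing from context-free grammars to tree-adjoining or multiple context-free grammars [17,20], whose predicates take tuples of strings. MIX even lies beyond the tree-adjoining languages [11]. Does negation therefore make recursion on tuples unnecessary?

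The limitation established in [12] does not answer this question. There, regular AEFSs are separated from the context-sensitive languages by a non-regular language over one letter. Every tree-adjoining language over one letter is regular. The classical lower bounds of Liu and Weiner [13] and Wotschke [21] for intersections of context-free languages do not answer it either, since a complemented language may be fed into a new grammar, complemented again, and so on.

The closest earlier result is conditional. Bringmann and Wellnitz [4] showed that, under the $k$-clique hypothesis, some tree-adjoining language cannot be recognized in time $O(n^{2\omega-\varepsilon})$, where $\omega\ge2$ is the matrix multiplication exponent. Regular AEFS languages can be recognized in cubic time by tabular parsing, so the hypothesis implies a separation. We know of no earlier unconditional proof.

In the present paper, we prove the separation unconditionally and for a larger class, the *narrow* AEFSs. Their rules are variable-bounded, and each of their recursions either works on single strings or does not branch; in neither case may it copy. Their non-recursive rules are otherwise arbitrary. In particular, narrow systems define all pattern languages and all rational relations on non-empty words, and they can quantify over factors. Tabular evaluation of such rules takes polynomial time of unbounded degree, so the conditional argument does not extend to them.

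Our method is to restrict a language to words made of a few periodic blocks and to let the periods grow. For each choice of periods, the admissible block lengths are described by linear inequalities and congruences. We count only the linear forms that occur in the inequalities.

Negation does not matter for this count, and a non-recursive rule raises it polynomially. The key point is that context-free recursion also raises it only polynomially. It pumps in two places, and a convex cone in the plane has only two sides. Branching recursion on pairs can build a three-dimensional cone with exponentially many sides.

Several ingredients have precedents. Counting linear forms is a familiar part of the analysis of Cooper's quantifier elimination [6] (cf. e.g. [2]). Testing one grammar against a growing family of automata is the idea behind the rational index [3]. Breakpoints of parametric optimization problems were studied by Carstensen [5] and used for lower bounds by Mulmuley [14]. The fact that a few unions and Minkowski sums can yield a polygon with exponentially many vertices is not new; see Hrubeš and Yehudayoff [9]. Our polygon comes from iterating the tent map, as in Telgarsky's depth separation for neural networks [19]. Our contributions are the polynomial upper bound for narrow systems and the realization of all the polygons by one grammar.

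## 2. Advanced elementary formal systems

### 2.1. Preliminaries

We let $\mathbb N=\{0,1,2,\dots\}$. For $X,Y\subseteq\mathbb N^D$, we write $X+Y=\{x+y\mid x\in X,\ y\in Y\}$.

A *linear set* has the form $b+P^*$. Here $b\in\mathbb N^D$ is its base, $P$ is a finite set of non-zero vectors in $\mathbb N^D$ called periods, and $P^*$ is the monoid generated by $P$. A *semilinear set* is a finite union of linear sets. We use two standard facts.

**Lemma 1** (Ginsburg and Spanier [8], Parikh [16]).

1. *A subset of $\mathbb N^D$ is semilinear iff it is definable in Presburger arithmetic. For $D=1$, these are the ultimately periodic sets.*
2. *Consider a finite system of equations $X_i=t_i$ over subsets of $\mathbb N^D$, where each $t_i$ is built from variables and semilinear constants by $\cup$ and $+$. Then its least solution is semilinear.*

### 2.2. Systems and their semantics

A *pattern* is a non-empty word of variables and letters from a finite alphabet $\Sigma$. An *atom* is an expression $p(\pi_1,\dots,\pi_r)$, where $p$ is a predicate symbol of arity $r\ge1$ and the $\pi_i$ are patterns. A *positive rule* has the form $A\leftarrow B_1,\dots,B_t$ with atoms $A,B_1,\dots,B_t$ and $t\ge0$. A *negation rule* has the form
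$$p(x_1,\dots,x_r)\leftarrow\text{not }q(x_1,\dots,x_r)$$
with distinct variables. All variables range over $\Sigma^+$.

Given a finite set of rules, draw an edge from $p$ to $q$ if $q$ occurs in the body of a rule for $p$. The strongly connected components of this graph are called *components*. A rule is *recursive* if its body contains a predicate from the component of its head.

**Definition 1.** An *AEFS* is a finite set of positive rules and negation rules in which no negation rule is recursive. An *EFS* is an AEFS without negation rules.

The components are evaluated from the bottom up. The predicates of a component denote the least relations that are closed under its rules, given the relations of the lower components. A negation rule contributes the complement of $q$ in $(\Sigma^+)^r$. This covers the inductively defined systems of [12], with the same semantics.

A language is *defined* by a system if it is the relation denoted by one of its unary predicates. As in [12], the system may use auxiliary letters.

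### 2.3. Narrow recursion

We need three kinds of rules. The first two are taken from [1,12].

- A rule is *variable-bounded* if all its variables occur in its head.
- A positive rule is *regular* if it has the form $p(\pi)\leftarrow q_1(x_1),\dots,q_t(x_t)$, where the $x_j$ are distinct and $\pi$ contains each $x_j$ exactly once and no other variable.
- A *chain rule* has the form $p(\pi_1,\dots,\pi_r)\leftarrow q(x_1,\dots,x_t)$, where the $x_j$ are distinct and the head contains each $x_j$ exactly once and no other variable.

For instance, $q(ax,by)\leftarrow q(x,y)$ is a chain rule. An AEFS is *regular* if its predicates are unary and its positive rules are regular.

**Definition 2.** An AEFS is *narrow* if all its rules are variable-bounded and, in each component, the recursive rules are either all regular or all chain rules.

Every regular AEFS is narrow. Different components of a narrow system may be of different kinds. Our main result is the following.

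**Theorem 1.** *There is a tree-adjoining language over a two-letter alphabet that no narrow AEFS defines. In particular, no regular AEFS defines it. The language is defined by an EFS with 18 rules, arity at most two, and at most two atoms in each body.*

This EFS is a multiple context-free grammar. Among such grammars, neither bound of two can be lowered: arity one gives a regular system, and bodies with at most one atom give facts and chain rules.

## 3. Counting walls

### 3.1. Notions and notations

A *form* is a homogeneous linear function with integer coefficients. Let $W$ be a finite set of forms. A set $X\subseteq\mathbb N^D$ is *$W$-definable* if it consists of the points of $\mathbb N^D$ that satisfy a Boolean combination of

- inequalities $f(x)\ge b$ with $f\in W$ and $b\in\mathbb Z$, and
- congruences $g(x)\equiv b\pmod m$ with an arbitrary form $g$, $b\in\mathbb Z$ and $m\ge1$.

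**Definition 3.** The *wall number* $\operatorname{wall}(X)$ is the least size of a set $W$ for which $X$ is $W$-definable. It is infinite if there is no such set.

Thus coefficients, constants and moduli may be arbitrarily large, and parallel hyperplanes are counted once. A set with finite wall number is semilinear.

**Lemma 2.**

1. *The wall number of a Boolean combination of $X_1,\dots,X_t$ is at most $\sum_i\operatorname{wall}(X_i)$.*
2. *If $X\subseteq\mathbb N^D$ and $\alpha$ is an affine map with integer coefficients, then $\{x\in\mathbb N^{D'}\mid\alpha(x)\in X\}$ has wall number at most $\operatorname{wall}(X)+D$.*
3. *If $X\subseteq\mathbb N^{D+1}$, then $\{x\mid\exists y\,(x,y)\in X\}$ has wall number at most $(\operatorname{wall}(X)+1)^2$.*

**Proof.** Assertion (1) is immediate. For (2), substitute $\alpha(x)$ into a definition of $X$ and require its $D$ coordinates to be non-negative.

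For (3), we follow Cooper [6]. Take a definition of $X$ with $w$ forms and add the conjunct $y\ge0$. Let $c\ge1$ be a common multiple of the non-zero coefficients of $y$ in these at most $w+1$ forms. Multiply each condition by a suitable positive integer, write $z$ for $cy$, and add the conjunct $z\equiv0\pmod c$.

In the resulting formula $\psi(x,z)$, every inequality involving $z$ can be written as $z\ge t(x)+b$ or its negation. Each of the forms involving $y$ gives rise to one form $t$.

Let $m$ be a common multiple of all moduli. If $\psi(x,z)$ has a solution for a given $x$, then it has a least solution $z$. Since $z-m$ is not a solution, some inequality $z\ge t(x)+b$ is true at $z$ and false at $z-m$. Hence $z=t(x)+b+j$ with $0\le j<m$.

Therefore $\exists z\,\psi$ is equivalent to the finite disjunction of the formulas $\psi(x,t(x)+b+j)$. Its inequalities use only differences $t-t'$ and the original forms that do not involve $y$. These are at most $(w+1)^2$ forms. $\square$

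Next, we connect wall numbers with languages. For $v\in\Sigma^+$, let $v[n]$ be the prefix of length $n$ of the infinite word $vvv\cdots$. A *frame of rank $d$* is a tuple $V=(v_1,\dots,v_d)$ of non-empty words. Its *size* is $\max_i|v_i|$. For $n\in\mathbb N^d$, let
$$V[n]=v_1[n_1]\,v_2[n_2]\cdots v_d[n_d].$$

**Definition 4.** Let $R\subseteq(\Sigma^+)^r$. The *trace* of $R$ on frames $V_1,\dots,V_r$ of rank $d$ is
$$\{(n^1,\dots,n^r)\in\mathbb N^{rd}\mid (V_1[n^1],\dots,V_r[n^r])\in R\}.$$
The relation $R$ is *tame* if for every $d$ there is a constant $c$ such that, for all $\ell\ge2$, every trace of $R$ on frames of rank $d$ and size at most $\ell$ has wall number at most $\ell^c$.

Frames of different ranks are handled by appending extra words and setting the corresponding coordinates to zero.

Below, *polynomial* means bounded by $\ell^c$, where $c$ may depend on $d$ and on the system, but not on the frames. Lemma 2 gives the following principle.

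> **(P)** Form a Boolean combination of polynomially many conditions, each of polynomial wall number, in a bounded number of variables. Then quantify some of the variables. The resulting set has polynomial wall number.

In particular, in bounded dimension, polynomial wall numbers are preserved by the sum of two sets and by unions of polynomially many sets.

### 3.2. Sets with few directions

We say that a set *has $R$ directions* if it is a finite union of linear sets whose periods lie on at most $R$ rays from the origin, counted over the whole union.

**Lemma 3.** *If $X\subseteq\mathbb N^D$ has $R$ directions, then $\operatorname{wall}(X)\le D(R+D)^D$.*

**Proof.** First, we make the periods of each linear set independent in the usual way. Suppose that $\sum_{i\in I}c_ip_i=\sum_{j\in J}c_jp_j$, with $I\ne\emptyset$, $I\cap J=\emptyset$ and positive integer coefficients. By repeatedly replacing the left side with the right side, every element of $b+P^*$ can be written so that some $p_i$, $i\in I$, has coefficient less than $c_i$. Thus $b+P^*$ is the union of the sets
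$$b+tp_i+(P\setminus\{p_i\})^*\qquad(i\in I,\ 0\le t<c_i).$$
Iterating this step gives independent periods and introduces no new ray.

Now let $P=\{p_1,\dots,p_j\}$ be independent. Extend it by unit vectors to a basis $p_1,\dots,p_D$ of $\mathbb Q^D$. Choose forms $f_1,\dots,f_D$ with $f_i(p_i)>0$ and $f_i(p_{i'})=0$ for $i'\ne i$. They can be chosen to depend only on the rays of the basis vectors.

A point $x$ lies in $b+P^*$ iff $f_i(x-b)$ is a non-negative integer multiple of $f_i(p_i)$ for $i\le j$ and is zero for $i>j$. So $b+P^*$ is $\{f_1,\dots,f_D\}$-definable. There are at most $(R+D)^D$ choices for the rays of the basis. $\square$

The next lemma is the place where dimension two is used.

**Lemma 4.** *Every semilinear submonoid $M$ of $\mathbb N^2$ has two directions.*

**Proof.** Write $M$ as a finite union of linear sets, and consider all their periods and non-zero bases. If these lie on one ray, we are done. Otherwise, let $g$ and $g'$ be among them with the least and the greatest slope. Then $M$ is contained in the cone spanned by $g$ and $g'$.

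There is an $e\in M$ with $e+\mathbb Ng\subseteq M$. Indeed, take $e=0$ if $g$ is a base, and otherwise take the base of a linear set with period $g$. Choose $e'$ in the same way for $g'$.

Let $c$ be the index of $\mathbb Zg+\mathbb Zg'$ in $\mathbb Z^2$, and set $e''=c(e+e')$. This vector lies in the lattice $\mathbb Zg+\mathbb Zg'$ and in the cone. Since $M$ is a monoid, we obtain
$$e''\in\mathbb Ng+\mathbb Ng',\qquad e''+\mathbb Ng+\mathbb Ng'\subseteq M.\tag{1}$$

The integer points of the cone form a finite union of sets $z+\mathbb Ng+\mathbb Ng'$, where $z$ ranges over the integer points of the half-open parallelogram spanned by $g$ and $g'$. Fix $z$ and consider the semilinear set
$$Y=\{(s,t)\in\mathbb N^2\mid z+sg+tg'\in M\}.$$

If $Y$ is non-empty, then (1) and the closure of $M$ under addition show that $Y$ contains a quadrant $(s_0,t_0)+\mathbb N^2$. The rest of $Y$ lies on finitely many horizontal and vertical lines, and on each of them it is ultimately periodic. Hence $Y$ is a finite union of linear sets with periods on the two axes. Mapping back, we obtain a representation of $M$ whose periods are multiples of $g$ or $g'$. $\square$

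Consider a finite directed multigraph whose edges are labelled with subsets of $\mathbb N^D$. The *weight* of a walk is the sum of its labels, and the empty walk has weight $\{0\}$. Let $\operatorname{Wt}(\mu,\nu)$ be the union of the weights of all walks from $\mu$ to $\nu$.

**Lemma 5.** *Let the graph have $h$ nodes.*

1. *If each label is a semilinear subset of one of two fixed coordinate axes, then $\operatorname{Wt}(\mu,\nu)$ has $2h+2$ directions.*
2. *If each label is a single vector with entries at most $c$, then $\operatorname{Wt}(\mu,\nu)$ has $(ch+1)^D$ directions.*

**Proof.** First, we show (1). For each node $\xi$, the set $\operatorname{Wt}(\xi,\xi)$ is a submonoid of the plane spanned by the two axes. It is semilinear by Lemma 1, so it has two directions by Lemma 4.

Cut a walk at its last visit to its initial node, take the next edge, and repeat. This decomposes the walk into a simple path with a closed walk inserted at each node. Hence $\operatorname{Wt}(\mu,\nu)$ is a finite union of finite sums of labels and sets $\operatorname{Wt}(\xi,\xi)$. Sums and unions introduce no new periods. The two axes and two rays for each node therefore suffice.

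Second, we show (2). In a walk of length at least $h^2+h$, mark the first visit to each node. Some $h+1$ consecutive positions are unmarked. They contain a non-empty closed subwalk of length at most $h$, and deleting it leaves the set of visited nodes unchanged. Conversely, closed walks can be inserted at any visited node.

Thus $\operatorname{Wt}(\mu,\nu)$ is the union of the sets $b_\gamma+P_\gamma^*$ over all walks $\gamma$ from $\mu$ to $\nu$ of length less than $h^2+h$. Here $b_\gamma$ is the weight of $\gamma$, and $P_\gamma$ consists of the non-zero weights of closed walks of length at most $h$ at nodes of $\gamma$. All these periods have entries at most $ch$. $\square$

The bound in (1) does not depend on the size of the numbers in the labels. This is what allows us to pass through any number of components.

### 3.3. Narrow systems are tame

**Theorem 2.** *Every predicate of a narrow AEFS denotes a tame relation.*

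The proof uses three lemmata, one for non-recursive rules and one for each kind of recursion.

**Lemma 6.** *Tame relations are closed under union and complement. If the body predicates of a variable-bounded positive rule denote tame relations, then the set of tuples produced by one application of the rule is tame.*

**Proof.** The first claim follows from Lemma 2(1). For the complement, note that $V[n]$ is non-empty iff the coordinate sum of $n$ is at least $1$.

For the second claim, we first consider equality. Let $V=(v_1,\dots,v_d)$ and $N_i=n_1+\dots+n_i$, with $N_0=0$. Position $t$ of $V[n]$, counted from $0$, carries the letter $a$ iff, for some $i$, we have $N_{i-1}\le t<N_i$ and the residue of $t-N_{i-1}$ modulo $|v_i|$ is a position of $a$ in $v_i$. This condition uses only the $d+1$ forms $t-N_i$.

Two words differ iff their lengths differ or they carry different letters at some position. By Lemma 2, the set $\{(m,n)\mid U[m]=V[n]\}$ therefore has a wall number bounded in terms of the ranks of $U$ and $V$ alone.

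Now let the head of the rule be $p(\pi_1,\dots,\pi_r)$, and fix frames $V_1,\dots,V_r$ of rank $d$ and size at most $\ell$. Consider an instance with head arguments $V_i[n^i]$. Every variable $x$ occurs in the head, so its value is a factor of some $V_i[n^i]$. This value can be written as $U_x[m_x]$, where $U_x$ arises from $V_i$ by cyclically rotating one of its words. There are at most $rd\ell$ choices for $U_x$, and hence polynomially many choices for all variables together.

Fix such a choice. The value of each pattern $\pi$ in the rule is then $U_\pi[m_\pi]$. Here $U_\pi$ is obtained by juxtaposing the frames of the symbols of $\pi$, where a letter $a$ contributes the frame $(a)$ with coordinate $1$. This frame has bounded rank and size at most $\ell$, and $m_\pi$ is an affine function of the vectors $m_x$.

The required trace is defined by saying that, for some choice of frames, there are non-zero vectors $m_x$ such that

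- $U_{\pi_i}[m_{\pi_i}]=V_i[n^i]$ for all $i$, and
- for each body atom $q(\tau_1,\dots,\tau_t)$, the vector $(m_{\tau_1},\dots,m_{\tau_t})$ lies in the trace of $q$ on $U_{\tau_1},\dots,U_{\tau_t}$.

The claim follows from Lemma 2(2) and (P). $\square$

To treat recursion, we turn frames into an automaton. Let $V_1,\dots,V_r$ have rank $d$ and size at most $\ell$. List their words in order as $v_1,\dots,v_D$, where $D=rd$. The states are the pairs $(i,j)$ with $1\le i\le D$ and $0\le j<|v_i|$. We say that $(i,j)$ lies in *block* $i$. There are two kinds of moves.

- From $(i,j)$, the automaton can read the letter at position $j$ of $v_i$ and go to $(i,(j+1)\bmod|v_i|)$. The weight of this move is the $i$th unit vector.
- If $v_i$ and $v_{i+1}$ belong to the same frame, it can go from $(i,j)$ to $(i+1,0)$ without reading a letter. This move has weight zero.

Let $R$ be a relation, and let $\bar s,\bar t$ be tuples of states whose length is the arity of $R$. Consider all tuples of runs that lead from $\bar s$ to $\bar t$, componentwise, and read a tuple in $R$. We write $T_R(\bar s,\bar t)\subseteq\mathbb N^D$ for the set of their total weights. These sets have two properties.

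**(T1)** If $R$ has arity $r$, its trace on $V_1,\dots,V_r$ is the union of the polynomially many sets $T_R(\bar s,\bar t)$ in which $\bar s$ consists of the first states of the $r$ frames. This holds because a run never leaves its frame.

**(T2)** If $R$ is tame, every set $T_R(\bar s,\bar t)$ has polynomial wall number.

To verify (T2), observe that a run from $(i,j)$ to $(i',j')$ of weight $n$ exists iff the following conditions hold: the blocks $i\le i'$ belong to the same frame; $n$ vanishes outside the coordinates $i,\dots,i'$; and, modulo $|v_{i'}|$, we have $n_{i'}\equiv j'$ if $i<i'$ and $n_{i'}\equiv j'-j$ if $i=i'$. Such a run reads $U[n]$, where $U$ is $(v_1,\dots,v_D)$ with $v_i$ rotated by $j$ positions. So $T_R(\bar s,\bar t)$ is obtained from a trace of $R$ on frames of rank $D$ by imposing these conditions and adding the weight vectors. Now apply (P).

**Lemma 7.** *Let $K$ be a context-free language without the empty word. If a tame language is substituted for each letter of $K$, then the result is tame.*

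**Proof.** Take a grammar for $K$ in Chomsky normal form. After the substitution, its nonterminals denote the least solution of a system
$$X_p=E_p\cup\bigcup_{p\to qq'}X_qX_{q'},$$
where each $E_p$ is a finite union of tame languages and hence tame.

Fix a frame of rank $d$ and size at most $\ell$, and write $T_p$ for $T_{X_p}$. A run reading a concatenation splits at an intermediate state. Hence the sets $T_p(s,t)$ form the least solution of
$$T_p(s,t)=T_{E_p}(s,t)\cup\bigcup_{p\to qq'}\ \bigcup_{s'}\bigl(T_q(s,s')+T_{q'}(s',t)\bigr).\tag{2}$$
By (T2) and Lemma 1, they are all semilinear.

Let $s$ lie in block $i$ and $t$ in block $i'$. If $i'<i$, then $T_p(s,t)$ is empty. Otherwise we show, by induction on $i'-i$, that it has polynomial wall number. The induction has at most $d$ stages, so the final exponent does not depend on the frame.

*Case 1: $i=i'$.*

The set $T_p(s,t)$ is a semilinear subset of the $i$th axis. The $d$ coordinate forms suffice to define it.

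*Case 2: $i<i'$.*

Form a graph whose nodes are all triples $(p,s,t)$ with $s$ in block $i$ and $t$ in block $i'$. It has $O(\ell^2)$ nodes. For each production $p\to qq'$, add the following edges:

- for each $s'$ in block $i$, an edge from $(p,s,t)$ to $(q',s',t)$ with label $T_q(s,s')$;
- for each $s'$ in block $i'$, an edge from $(p,s,t)$ to $(q,s,s')$ with label $T_{q'}(s',t)$.

Every label is a semilinear subset of axis $i$ or axis $i'$. By Lemmata 5(1) and 3, all sets $\operatorname{Wt}(\mu,\nu)$ have polynomial wall number.

Let $Z(p,s,t)$ be the union of the remaining terms in (2). These are $T_{E_p}(s,t)$ and the sums in which $s'$ lies in a block strictly between $i$ and $i'$. By (T2), the induction hypothesis and (P), this set has polynomial wall number.

Follow a derivation tree for (2) downwards from its root. As long as the splitting state lies in block $i$ or $i'$, one child is a node of the graph and the other contributes an element of the edge label. The descent ends at a node $\nu$ whose subtree contributes an element of $Z(\nu)$. Conversely, every such descent yields a derivation. Therefore
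$$T_p(s,t)=\bigcup_\nu\bigl(\operatorname{Wt}((p,s,t),\nu)+Z(\nu)\bigr).$$
By (P), this set has polynomial wall number.

This completes the induction, and the lemma follows from (T1). $\square$

**Lemma 8.** *Let a tame relation $E_p$ be given for each of finitely many predicates $p$. Then the least relations $X_p\supseteq E_p$ that are closed under a given finite set of chain rules for these predicates are tame.*

**Proof.** Fix frames for one of the predicates and form their automaton. Define a graph whose nodes are all triples $(p,\bar s,\bar t)$, where the lengths of $\bar s$ and $\bar t$ equal the arity of $p$. It has polynomially many nodes.

Consider a node $(p,\bar s,\bar t)$ and a rule $p(\pi_1,\dots,\pi_r)\leftarrow q(x_1,\dots,x_m)$. Assign a state to every boundary between consecutive symbols of each $\pi_i$, with $s_i$ at its left end and $t_i$ at its right end. For each occurrence of a letter in the head, choose a run that reads this letter and connects the states on its two sides.

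Let $n$ be the total weight of these runs, and let $s'_j,t'_j$ be the states on the two sides of $x_j$. Each such choice gives an edge from $(p,\bar s,\bar t)$ to $(q,\bar s',\bar t')$ with label $\{n\}$. The entries of $n$ are bounded by the length of the rule.

Every $x_j$ occurs exactly once in the head. So the runs for an instance of the head are exactly those obtained by inserting runs for the corresponding instance of the body into such a choice. By induction on the length of a derivation,
$$T_{X_p}(\bar s,\bar t)=\bigcup_{(q,\bar s',\bar t')}\Bigl(\operatorname{Wt}\bigl((p,\bar s,\bar t),(q,\bar s',\bar t')\bigr)+T_{E_q}(\bar s',\bar t')\Bigr).$$

The first summands have polynomial wall number by Lemmata 5(2) and 3, and the second by (T2). The lemma follows from (P) and (T1). $\square$

**Proof of Theorem 2.** We proceed through the components from the bottom up. For a predicate $p$ in the current component, let $E_p$ be the union of the relations produced by its non-recursive rules. These include its negation rules. By the induction hypothesis and Lemma 6, $E_p$ is tame. If the component has no recursive rule, we are done. If its recursive rules are chain rules, Lemma 8 applies.

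Suppose that its recursive rules are regular. Read them as context-free productions, treating letters and lower predicates as terminals. For each $p$, add a production from $p$ to a new terminal standing for $E_p$. Every terminal stands for a tame language; for a single letter, apply Lemma 6 to a fact. No production has an empty right side. Hence Lemma 7 applies. $\square$

### 3.4. A tree-adjoining language that is not tame

Let $L_0\subseteq\{0,1,a,b,\#\}^+$ be the language defined by the predicate $p$ in Fig. 2.

---

1. $s(b)$.
2. $s(axb)\leftarrow s(x)$.
3. $v(\#)$.
4. $v(bxa)\leftarrow v(x)$.
5. $u(xy)\leftarrow s(x),v(y)$.
6. $f(xx',1)\leftarrow v(x),v(x')$.
7. $g(x,1)\leftarrow v(x)$.
8. $h(x,y)\leftarrow f(x,y)$.
9. $h(x,y)\leftarrow g(x,y)$.
10. $f_2(xx',y'y)\leftarrow h(x,y),h(x',y')$.
11. $g_2(xx',y'y)\leftarrow f(x,y),g(x',y')$.
12. $f_4(xx',y'y)\leftarrow f_2(x,y),f_2(x',y')$.
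13. $g_4(xx',y'y)\leftarrow g_2(x,y),g_2(x',y')$.
14. $f(axz,y)\leftarrow f_4(x,y),u(z)$.
15. $g(axz,y1)\leftarrow g_4(x,y),u(z)$.
16. $q(0x,y)\leftarrow h(x,y)$.
17. $q(0xx',y'y)\leftarrow q(x,y),h(x',y')$.
18. $p(xy)\leftarrow q(x,y)$.

**Fig. 2. An EFS for $L_0$.**

---

These rules form a multiple context-free grammar of dimension two. The arguments of each body atom keep their order in the head. Whenever a body has two binary atoms, their variables appear in the nested order $x\,x'\,y'\,y$. The grammar is therefore well-nested. Well-nested grammars of dimension two generate exactly the tree-adjoining languages (cf. [10,17,20]), so $L_0$ is a tree-adjoining language.

For $k\ge1$, let $B_k=a^kb^k\#$.

**Theorem 3.** *For every $k\ge1$, the trace of $L_0$ on the frame $(0,B_k,1)$ has wall number at least $2^k$. Hence $L_0$ is not tame.*

Fix $k$ and set $\beta=|B_k|=2k+1$. Define finite sets $F_i,G_i\subseteq\mathbb N^2$, with $H_i=F_i\cup G_i$, by
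$$
\begin{aligned}
F_0&=\{(2,1)\}, & F_{i+1}&=H_i+H_i+H_i+H_i+\{(1,0)\},\\
G_0&=\{(1,1)\}, & G_{i+1}&=F_i+G_i+F_i+G_i+\{(1,1)\}.
\end{aligned}\tag{3}
$$
The first of the following two lemmata expresses the trace in terms of $H_k$. The second shows that the convex hull of $H_k$ has at least $2^k$ edges.

**Lemma 9.** *The trace of $L_0$ on $(0,B_k,1)$ is the set of all non-empty sums of vectors $(1,\beta m,n)$ with $(m,n)\in H_k$.*

**Proof.** For $0\le i\le k$, say that a position in $B_kB_k\cdots$ has *level* $i$ if the text following it begins with $a^ib^k\#$. All positions of level $i$ are followed by the same infinite word. The initial position has level $k$.

Rules 1–5 give
$$v=\{b^j\#a^j\mid j\ge0\},\qquad u=\{a^ib^{i+1+j}\#a^j\mid i,j\ge0\}.$$
We draw two conclusions.

(a) No word of $v$ can be read from a position of level $i>0$. From level $0$, exactly one can be read, namely $b^k\#a^k$. It has length $\beta$ and ends at level $0$.

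(b) From a position of level $i<k$, exactly one word of $u$ can be read, namely $a^ib^k\#a^{k-i-1}$. It has length $\beta-1$ and ends at level $i+1$.

We claim that, for $0\le i\le k$,
$$F_i=\{(|x|/\beta,\,|y|)\mid f(x,y)\text{ holds and }x\text{ can be read from level }i\},$$
and likewise for $G_i$ and $g$. In particular, the length of each such $x$ is a multiple of $\beta$, so $x$ ends at level $i$ again.

For $i=0$, the word $x$ begins with $b$, so the last rule used is 6 or 7. The claim follows from (a).

At level $i+1$, the word $x$ begins with $a$, so the last rule used is 14 or 15. This first letter leads to level $i$. By rules 10–13, it is followed by four words and then by a word of $u$. The four words are first arguments of $h,h,h,h$ in the case of $f$, and of $f,g,f,g$ in the case of $g$.

By induction, each of the four words leads from level $i$ to level $i$, and they can be chosen independently. By (b), the first letter and the word of $u$ have total length $\beta$. Rule 15 also appends one letter to the second argument. This gives exactly the recurrence (3) and proves the claim.

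Finally, by rules 16–18, $L_0$ consists of the words
$$0^t\,x_1\cdots x_t\,y_t\cdots y_1$$
with $t\ge1$ and $h(x_j,y_j)$ for all $j$. Here $x_j\in\{a,b,\#\}^+$ and $y_j\in\{1\}^+$. Such a word fits the frame iff $x_1\cdots x_t$ can be read from level $k$. By the claim, this holds iff each $x_j$ can be read from level $k$. The lemma follows. $\square$

**Lemma 10.** *There are $2^k$ real numbers $\lambda$ for which the function $(m,n)\mapsto\lambda m+n$ attains its maximum over $H_k$ at two or more points.*

**Proof.** Let $\varphi_i(\lambda)$ and $\gamma_i(\lambda)$ be the maxima of this function over $F_i$ and $G_i$, respectively. By (3),
$$\varphi_{i+1}=4\max(\varphi_i,\gamma_i)+\lambda,\qquad \gamma_{i+1}=2\varphi_i+2\gamma_i+\lambda+1.$$
Hence the difference $\delta_i=\varphi_i-\gamma_i$ satisfies
$$\delta_0(\lambda)=\lambda,\qquad\delta_{i+1}=2|\delta_i|-1.$$

Every number in $(-1,1)$ has exactly two preimages under $t\mapsto2|t|-1$, and both lie in $(-1,1)$. Therefore $\delta_k$ has exactly $2^k$ real zeros.

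Let $\lambda$ be one of them. Then the maximum over $H_k$ is attained both in $F_k$ and in $G_k$. If it were attained at only one point, this point would lie in $F_k\cap G_k$. Since $H_k$ is finite, it would remain the maximizer for all parameters near $\lambda$. Then $\delta_k$ would vanish on an interval, a contradiction. $\square$

**Proof of Theorem 3.** Let $X$ be the trace. Let $\lambda$ be one of the numbers from Lemma 10, and let $M_\lambda$ be the corresponding maximum. By Lemma 9, every point of $X$ satisfies
$$\lambda n_2/\beta+n_3\le M_\lambda n_1.\tag{4}$$
Let $\Pi_\lambda$ be the plane on which equality holds. Different values of $\lambda$ give different planes.

Two maximizers in $H_k$ give distinct vectors $e,e'\in X\cap\Pi_\lambda$. Both have first coordinate $1$, so they span $\Pi_\lambda$.

Suppose that $X$ is $W$-definable. We may assume that $W$ does not contain the zero form. We claim that some form in $W$ vanishes on $\Pi_\lambda$.

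Assume the contrary. Then each form in $W$ vanishes on at most one of the vectors $e+te'$ with $t\in\mathbb N$. Choose such a vector $z$ on which no form in $W$ vanishes. Let $m\ge1$ be a common multiple of the moduli in the definition of $X$.

For all sufficiently large $N$, the points
$$Nz\qquad\text{and}\qquad Nz+(0,0,m)$$
satisfy the same inequalities of that definition, since the truth of $f(\cdot)\ge b$ at both points is determined by the sign of $f(z)$. They also satisfy the same congruences. But the first point lies in $X$ by Lemma 9, whereas the second violates (4). This contradiction proves the claim.

A non-zero form in three variables vanishes on only one plane. Hence $|W|\ge2^k$. The frame has rank three and size $2k+1$, so $L_0$ is not tame. $\square$

**Proof of Theorem 1.** Let the homomorphism $\kappa$ map the five letters to distinct words of length three over $\{a,b\}$. Applying $\kappa$ to the letters in Fig. 2 gives a system of the same shape for $L=\kappa(L_0)$. So $L$ is a tree-adjoining language.

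The trace of $L_0$ on $(0,B_k,1)$ is the preimage, under $n\mapsto3n$, of the trace of $L$ on $(\kappa(0),\kappa(B_k),\kappa(1))$. By Lemma 2(2) and Theorem 3, the latter trace has wall number at least $2^k-3$. Its frame has size $6k+3$. Thus $L$ is not tame, over $\{a,b\}$ or over any larger alphabet. By Theorem 2, no narrow AEFS defines $L$. $\square$

### 3.5. Consequences

The first consequence makes no reference to logic programs.

**Corollary 1.** *Some tree-adjoining language cannot be obtained from context-free languages by finitely many applications of union, intersection, complement, concatenation, Kleene star, and substitution into context-free languages.*

**Proof.** By Theorem 1, it suffices to show that $K\setminus\{\varepsilon\}$ is defined by a regular AEFS whenever $K$ is obtained in this way.

Union, concatenation and star are special cases of substitution into a context-free language. Such a substitution is expressed by regular rules, after the outer language has been adjusted to allow the deletion of letters whose images contain $\varepsilon$. Complement is expressed by a negation rule, and intersection by De Morgan's law. Complements relative to a smaller alphabet need only an additional intersection with a regular language. $\square$

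Theorem 1 allows more operations than these. Rational relations on non-empty words are definable by chain rules that append one letter at a time. Word equations, conjunctions and quantifiers over non-empty factors of the arguments are expressible by non-recursive variable-bounded rules. So first-order definitions in the style of the logic FC [7], with context-free and rational constraints, may be interleaved freely with the operations of Corollary 1.

**Corollary 2.** *The tree-adjoining languages without the empty word are incomparable with the languages of regular AEFSs, and also with those of narrow AEFSs.*

**Proof.** One direction is Theorem 1. For the other, MIX without the empty word is the intersection of two context-free languages, and it is not a tree-adjoining language [11]. $\square$

The proof also shows that narrow systems cannot, in general, express the score of a best parse.

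**Corollary 3.** *There is a context-free grammar with weights $0$ and $1$ on its productions such that no narrow AEFS defines*
$$\{w1^n\mid n\ge1\text{ and }w\text{ has a derivation of total weight at least }n\}.$$

**Proof.** In rules 1–17 of Fig. 2, delete all second arguments and take $q$ as the start symbol. Give weight $1$ to rules 6, 7 and 15, and weight $0$ to the others. For a word $w$ without the letter $1$, we then have $w1^n\in L_0$ iff $w$ has a derivation of weight exactly $n$.

The trace of the displayed language on $(0,B_k,1)$ contains the trace of $L_0$. It still satisfies (4), since its points arise by decreasing the third coordinate. The proof of Theorem 3 used only these two properties. So the language is not tame, and Theorem 2 applies. $\square$

## 4. Conclusions

Negation lets context-free grammars define the familiar examples of mild context-sensitivity, but it does not give them all tree-adjoining languages. This remains true if chain recursion of any arity and arbitrary non-recursive variable-bounded rules are added. A recursion that both branches and works on pairs cannot, in general, be assembled from non-copying recursions that have only one of these features.

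No single frame $(0,B_k,1)$ reveals the separation. For fixed $k$, the language $L_0\cap0^*B_k^*1^*$ is described by a regular condition together with linear inequalities and congruences on letter counts. It is therefore a Boolean combination of context-free languages. The obstruction lies in the rate at which the number of inequalities must grow with $k$.

The method needs semilinear traces. It does not apply to recursion that uses conjunction or copying, as in Boolean grammars [15] or general hereditary AEFSs, and we claim no lower bound for those systems. We also leave open whether multiple context-free grammars with stratified negation form an infinite hierarchy by arity. Theorem 1 separates the first two levels of that hierarchy.
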